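# Spurious Local Minima in Overcomplete Tensor Decomposition Persist up to Cubic Width

Claude

*Autonomous unpublished manuscript*

***Abstract*—The tensor nuclear norm can be written as a nonlinear program in three factor matrices with $m$ columns. This work determines, up to a constant factor, the largest width $m$ at which that program can have a spurious strict local minimum. For every large $n$, we construct an $n\times n\times n$ tensor with between $7n$ and $17n$ rank-one terms that satisfies the three recovery assumptions of Li, Prater, Shen, and Tang. For this one tensor and every $m$ between $n^{3/2}$ and $cn^3$, the program has a strict local minimum whose value is $\Omega(n^{1/4})$ times the optimum. For $m>n^3$, no tensor has a spurious strict local minimum. The lower bound is a worst-case result and does not concern randomly generated factors.**

## I. Introduction

Nuclear norm minimization is a convex approach to recovering a decomposition

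$$T=\sum\nolimits_{p=1}^{r}\lambda_p\,u_p\otimes v_p\otimes w_p, \tag{1}$$

where $\lambda_p>0$ and the factors are unit vectors in $\mathbb R^n$. The main theorem of Li, Prater, Shen, and Tang [1], [2] gives exact recovery for $r$ up to $n^{17/16}/\operatorname{polylog}(n)$ under three deterministic assumptions on the factors. For random factors, Kivva and Potechin [3] reach $n^{3/2}/\operatorname{polylog}(n)$ with a semidefinite program.

The method that performs best in the experiments of [1] is a nonconvex reformulation with $m$ unknown rank-one terms, solved by ADMM. We call $m$ the *width*. The reformulation has the correct optimal value once $m$ reaches the length of an optimal decomposition, and [1] leaves the explanation of its good behavior to future work. We ask how large $m$ must be to exclude spurious strict local minima when the recovery assumptions hold.

A parameter count suggests a width of order $n^2$, where the $3nm$ variables begin to outnumber the $n^3$ constraints. We show that the answer has order $n^3$, even when $r=O(n)$. The recovery assumptions therefore save at most a constant factor over the width that suffices for arbitrary tensors.

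The closest earlier results concern the Burer–Monteiro factorization [4] of a semidefinite program with $k$ constraints. Under smoothness conditions and for generic costs, a width of about $\sqrt{2k}$ suffices [5], and this is essentially necessary [6]. Our threshold is linear in the number of constraints. For tensor models, Haeffele and Vidal [7] show that a width exceeding the ambient dimension gives descent paths to a global minimum; see also [8]. Our upper bound adapts their argument to equality constraints, and our contribution is the matching lower bound. Wang et al. [9] construct bad local minima for overparameterized tensor decomposition, but for an unregularized least-squares objective.

Section II introduces the program and the notation. Section III states the results and gives a certificate for local optimality. Section IV builds the two parts of the example, Section V completes the proofs, and Section VI discusses what remains open.

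## II. Signal Model and Problem Setup

An *atom* is a tensor $a=u\otimes v\otimes w$ with unit factors. The nuclear norm $\|T\|_*$ is the least value of $\sum_p\lambda_p$ over all decompositions (1). The nonlinear program of [1, eq. (12)] is

$$\begin{aligned}&\underset{x_i,y_i,z_i\in\mathbb R^n}{\text{minimize}}\quad F=\frac13\sum_{i=1}^m\big(\|x_i\|^3+\|y_i\|^3+\|z_i\|^3\big)\\&\text{subject to}\quad T=\sum_{i=1}^m x_i\otimes y_i\otimes z_i.\end{aligned}\tag{2}$$

A decomposition $T=\sum_{i=1}^m\lambda_ia_i$ gives the *balanced point* $(x_i,y_i,z_i)=\lambda_i^{1/3}(u_i,v_i,w_i)$, at which $F=\sum_i\lambda_i$. A local minimizer is *spurious* if it is not global. It is *strict* if all other nearby feasible points have a larger value. Strictness rules out increasing the width by adding zero or repeated terms, since weight can be transferred to such terms at no cost.

For an atom $a$ and a direction $\delta=(\alpha,\beta,\gamma)\in\mathbb R^{3n}$, put

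$$D_a(\delta)=\alpha\otimes v\otimes w+u\otimes\beta\otimes w+u\otimes v\otimes\gamma .$$

The range of $D_a$ is the *tangent space* at $a$. Its kernel is

$$N_a=\{(xu,yv,zw):x,y,z\in\mathbb R,\ x+y+z=0\}.$$

We call a family of atoms *rigid* if their tangent spaces form a direct sum. This is the usual condition for a decomposition to have a finite condition number [10].

For a subspace $S\subset\mathbb R^n$, define

$$\mathcal W(S)=\mathbb R^n\otimes S\otimes S+S\otimes\mathbb R^n\otimes S+S\otimes S\otimes\mathbb R^n .$$

An atom with factors in $S$ has its tangent space in $\mathcal W(S)$, and $S\perp S'$ implies $\mathcal W(S)\perp\mathcal W(S')$. Hence a union of rigid families with factors in mutually orthogonal subspaces is rigid.

We identify a tensor $Q$ with its trilinear form. We call $Q$ *stationary* at $a$ if

$$Q(\cdot,v,w)=u,\qquad Q(u,\cdot,w)=v,\qquad Q(u,v,\cdot)=w. \tag{3}$$

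Equivalently, $\langle Q,D_a(\delta)\rangle=\langle\alpha,u\rangle+\langle\beta,v\rangle+\langle\gamma,w\rangle$ for all $\delta$. The atom is a *peak* of $Q$ if, in addition,

$$H_a(\delta):=\|\delta\|^2-2\big[Q(\alpha,\beta,w)+Q(\alpha,v,\gamma)+Q(u,\beta,\gamma)\big]>0 \tag{4}$$

for every nonzero $\delta$ with $\alpha\perp u$, $\beta\perp v$, and $\gamma\perp w$. Peaks remain peaks under orthogonal direct sums of tensors, because new coordinates contribute only their squared norms to (4).

## III. Main Theorem

Let $U,V,W$ be the $n\times r$ matrices of factors in (1). We use the assumptions of [1] with explicit logarithmic factors. Here $C$ is a numerical constant and $\odot$ is the entrywise product.

**Assumption I.** Distinct columns of $U$ have inner product at most $C\log n/\sqrt n$ in absolute value, and likewise for $V$ and $W$.

**Assumption II.** $\max\{\|U\|,\|V\|,\|W\|\}\le 1+2\sqrt{r/n}$.

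**Assumption III.** $\|(U^\top U)\odot(V^\top V)-I\|\le C\log n\cdot\sqrt r/n$, and likewise for the other two pairs of modes.

**Theorem 1.** *There are numerical constants $C,c,c'>0$ with the following property. For every sufficiently large $n$, there is a tensor $T$ of the form (1) such that:*

1. *$7n\le r\le17n$, all weights lie in $[1/3,2]$, and Assumptions I, II, and III hold.*
2. *For every integer $m$ with $n^{3/2}\le m\le cn^3$, the program (2) has a strict local minimizer with*
$$F\ge c'n^{1/4}\sum\nolimits_p\lambda_p\ge c'n^{1/4}\|T\|_*.$$

*Each of these minimizers satisfies the second-order sufficient conditions.*

The planted decomposition, padded with zeros, is feasible at all these widths, so the minimizers are spurious. The tensor meets the hypotheses of the recovery theorem in [1], although our proof does not use that theorem. The order $n^3$ cannot be increased.

**Proposition 1.** *Let $T\in\mathbb R^{n\times n\times n}$ be arbitrary and let $m>n^3$. Every feasible point of (2) is joined to a global minimizer by a feasible path on which $F$ does not increase. In particular, there is no spurious strict local minimizer.*

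The obstruction in Theorem 1 survives when the constraint is replaced by a penalty and the data are slightly perturbed.

**Corollary 1.** *Let $T$ and $m$ be as in Theorem 1. For every sufficiently small $\tau>0$, there is a neighborhood of $T$ such that, for each $T'$ in it,*

$$F+\frac1{2\tau}\Big\|\sum\nolimits_i x_i\otimes y_i\otimes z_i-T'\Big\|_F^2 \tag{5}$$

*has a local minimizer whose value is $\Omega(n^{1/4})$ times the optimum. No nonincreasing path joins it to a global minimizer.*

Global optimality is certified in [1] by a dual polynomial that is bounded by one on all atoms. For local optimality, we replace boundedness by two local conditions. The first is the curvature condition familiar from super-resolution [11].

**Proposition 2.** *Let $T=\sum_{i=1}^m\lambda_ia_i$ with all $\lambda_i>0$, and partition the indices into sets $\mathcal I$ and $\mathcal P$. Suppose that $Q$ is stationary at every $a_i$ and that the following hold.*

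- *(Peaks) The atoms $a_i$, $i\in\mathcal P$, are linearly independent peaks of $Q$.*
- *(Rigidity) If $\sum_{i=1}^mD_{a_i}(\delta_i)=0$, then $\delta_i\in N_{a_i}$ for all $i\in\mathcal I$.*

*Then the balanced point satisfies the second-order sufficient conditions for (2) and is a strict local minimizer.*

*Proof.* Use the Lagrangian $F-\langle Q,\sum_i x_i\otimes y_i\otimes z_i-T\rangle$, and move the $i$th triple along $\lambda_i^{1/3}((u_i,v_i,w_i)+t\delta_i)$. The first derivative at $t=0$ vanishes by (3).

Write $\delta_i=(p_iu_i,q_iv_i,s_iw_i)+\delta_i^\perp$, where the components of $\delta_i^\perp$ are orthogonal to the respective factors. The second derivative of $\frac13\|u+t\alpha\|^3$ at zero is $\|\alpha\|^2+\langle u,\alpha\rangle^2$. Using (3), the second derivative of the Lagrangian is therefore

$$\sum_i\lambda_i\big[(p_i-q_i)^2+(q_i-s_i)^2+(s_i-p_i)^2+H_{a_i}(\delta_i^\perp)\big]. \tag{6}$$

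Suppose that the direction satisfies the linearized constraint $\sum_i\lambda_iD_{a_i}(\delta_i)=0$. For $i\in\mathcal I$, Rigidity gives $\delta_i^\perp=0$ and $p_i+q_i+s_i=0$. Together with Peaks, this shows that every summand of (6) is nonnegative.

If (6) vanishes, then $\delta_i=0$ on $\mathcal I$ and $\delta_i=p_i(u_i,v_i,w_i)$ on $\mathcal P$. The linearized constraint becomes $\sum_{i\in\mathcal P}\lambda_ip_ia_i=0$, so all $p_i$ vanish. The Hessian of the Lagrangian is thus positive definite on the kernel of the constraint Jacobian. This implies strict local minimality, with no constraint qualification needed [12, Thm. 12.6]. ∎

With multiplier $Q$, such a point is also a fixed point of the ADMM iteration that minimizes exactly over the three factor matrices in turn. Indeed, the residual is zero, and each subproblem is strictly convex with zero gradient at the point.

The proof of Theorem 1 has three steps:

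1. Find a tensor of rank $O(\ell)$ that is a sum of $\ell^3$ independent peaks.
2. Find a short incoherent family and a costly rigid family whose sums differ by a diagonal tensor.
3. Map that diagonal tensor to a small multiple of the tensor from step 1.

## IV. Two Constructions

### A. Many Peaks in a Tensor of Low Rank

**Lemma 1.** *Let $\ell$ be a power of two. There is a tensor $Q\in(\mathbb R^{7\ell})^{\otimes3}$ with $\ell^3$ linearly independent peaks whose sum has rank at most $343\ell$.*

*Proof.* Let $\Gamma$ be an $\mathbb F_2$-vector space of size $\ell$, and let $\Pi=\mathbb F_2^3\setminus\{0\}$ be the set of seven points of the Fano plane. Index the coordinates by $\Pi\times\Gamma$. For $g\in\Gamma^3$ and $a\in\Pi$, write $a\cdot g=\sum_k a_kg_k\in\Gamma$. Define

$$u_g=\frac1{\sqrt7}\sum_{a\in\Pi}e_{a,a\cdot g},$$

$$Q=\frac{\sqrt7}{13}\Big(7\sum_{a,x}e_{a,x}^{\otimes3}+\sum_{a\ne b}\sum_{x,y}e_{a,x}\otimes e_{b,y}\otimes e_{a+b,x+y}\Big).$$

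We claim that every $u_g^{\otimes3}$ is a peak. The tensor $Q$ is symmetric and invariant under $e_{a,x}\mapsto e_{a,x+a\cdot g}$, so it suffices to treat $g=0$.

The matrix $Q(\cdot,\cdot,u_0)$ is block diagonal, with one $7\times7$ block for each $x\in\Gamma$. If $J$ denotes the all-ones matrix, the blocks are

$$\frac{6I+J}{13}\quad(x=0),\qquad\frac{J-I}{13}\quad(x\ne0).$$

This matrix fixes $u_0$ and has norm $6/13$ on $u_0^\perp$. Thus (3) holds, and the expression in (4) is at least $\|\delta\|^2/13$.

Split a tensor into $7^3$ blocks indexed by $(a,b,c)\in\Pi^3$. In a block where $a,b,c$ form a basis of $\mathbb F_2^3$, the atoms $u_g^{\otimes3}$ restrict to nonzero multiples of distinct coordinate tensors. They are therefore linearly independent.

Finally, up to scaling and a permutation of modes, each block of $\sum_g u_g^{\otimes3}$ is one of

$$\mathbf 1^{\otimes3},\qquad\sum_{x+y+z=0}e_x\otimes e_y\otimes e_z,\qquad\sum_xe_x\otimes e_x\otimes\mathbf 1,\qquad\sum_xe_x^{\otimes3}.$$

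These correspond to independent points, distinct dependent points, exactly two equal points, and three equal points. The second tensor equals $\ell^{-1}\sum_\chi\chi^{\otimes3}$, where $\chi$ runs over the $\ell$ real characters of $\Gamma$. Every block thus has rank at most $\ell$. ∎

### B. Two Rigid Decompositions

We first give a test for rigidity. It involves only Gram matrices, so its conclusion holds in any larger ambient space.

**Lemma 2.** *Divide a family of atoms into $K$ groups. Suppose that in each mode:*

- *the factor matrix of each group has squared norm at most $\rho$;*
- *factors of distinct atoms have absolute inner product at most $\mu_0$ within a group, and at most $\mu_1$ between groups.*

*Suppose also that the three pairwise entrywise products of the Gram matrices are at least $\sigma I$. If $\sigma>2\rho(\mu_0+K\mu_1)$, the family is rigid.*

*Proof.* Represent each tangent vector as $D_{a_i}(\alpha_i,\beta_i,\gamma_i)$ with $\beta_i\perp v_i$ and $\gamma_i\perp w_i$. Their sum is $S_1+S_2+S_3$, where $S_1=\sum_i\alpha_i\otimes v_i\otimes w_i$ and $S_2,S_3$ are defined similarly. Put $\|\alpha\|^2=\sum_i\|\alpha_i\|^2$. Then $\|S_1\|_F^2\ge\sigma\|\alpha\|^2$, and

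$$\langle S_1,S_2\rangle=\sum_{i\ne j}\langle\alpha_i,u_j\rangle\langle v_i,\beta_j\rangle\langle w_i,w_j\rangle .$$

Bound the last factor by $\mu_0$ or $\mu_1$, and apply Cauchy–Schwarz to the first two. Pairs within groups contribute at most $\rho\mu_0\|\alpha\|\|\beta\|$. The remaining pairs contribute at most $K\rho\mu_1\|\alpha\|\|\beta\|$. The other modes are treated in the same way, giving

$$\|S_1+S_2+S_3\|_F^2\ge\big[\sigma-2\rho(\mu_0+K\mu_1)\big]\big(\|\alpha\|^2+\|\beta\|^2+\|\gamma\|^2\big).$$

The sum therefore vanishes only if every tangent vector does. ∎

**Proposition 3.** *For every sufficiently large $n$, there are disjoint sets $A,Z\subset\{1,\dots,n\}$ with $|Z|\ge n/5$ and an identity*

$$\sum_{p=1}^rP_p+\sum_{z\in Z}e_z^{\otimes3}=\sum_{i=1}^sR_i \tag{7}$$

*among rank-one tensors. The restrictions $\bar P_p,\bar R_i$ to $A\times A\times A$ are nonzero and have the following properties.*

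1. *$8n\le r\le17n$ and $0.35\le\|\bar P_p\|_F\le1$. The normalized factor matrices of the $\bar P_p$ have norm at most $5.8$. The quantities bounded in Assumptions I and III are $O(\sqrt{\log n/n})$.*
2. *$s\le n^{3/2}$ and $\sum_i\|\bar R_i\|_F\ge n^{5/4}/100$.*
3. *After normalization, each of the families $\{\bar P_p\}$ and $\{\bar R_i\}$ is rigid, also in any larger ambient space.*

*Proof.* Let $N=16^{2h}$ be the largest such number with $h$ even and $N\le n$. Then $N>n/2^{16}$. Put $\nu=\sqrt N$. We first work in dimension $N$.

*Step 1: A partition of a quadric.* We use the classical Kerdock orthogonal spread [13], [14] and include its verification. Let $\mathbb L$ be the extension of $\mathbb F_{16}$ of odd degree $h-1$, with trace $\operatorname{tr}:\mathbb L\to\mathbb F_{16}$. Give $\mathbb V=\mathbb L\times\mathbb F_{16}$ the nondegenerate bilinear form

$$[(x,a),(y,b)]=\operatorname{tr}(xy)+ab.$$

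For $\xi\in\mathbb L$, define the $\mathbb F_{16}$-linear map

$$M_\xi(x,a)=\big(\xi^2x+\xi\operatorname{tr}(\xi x)+a\xi,\ \operatorname{tr}(\xi x)\big).$$

Since $\operatorname{tr}(y^2)=\operatorname{tr}(y)^2$, we have $[g,M_\xi g]=0$ for all $g\in\mathbb V$.

Suppose that $M_\xi(x,a)=M_\zeta(x,a)$ with $\xi\ne\zeta$. Then $b:=\operatorname{tr}(\xi x)=\operatorname{tr}(\zeta x)$ and $(\xi+\zeta)x=a+b$. Taking traces gives $a+b=0$, because $h-1$ is odd. Hence $x=0$ and $a=b=0$. It follows that, for $g\ne0$, the $\nu/16$ vectors $M_\xi g$ are distinct and exhaust the hyperplane orthogonal to $g$.

On $G=\mathbb V\times\mathbb V$, which has $N$ elements, define $\kappa(g_1,g_2)=[g_1,g_2]$. The graphs of the maps $M_\xi$, together with $\{0\}\times\mathbb V$, are $K=\nu/16+1$ subspaces $G_1,\dots,G_K$ of size $\nu$. Any two meet only at zero, and their union is $\{\kappa=0\}$.

Fix a nontrivial additive character $\psi:\mathbb F_{16}\to\{\pm1\}$. Define unit vectors in $\mathbb R^G$ by

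$$f_k=\nu^{-1/2}\mathbf 1_{G_k},\qquad\phi_t=\nu^{-1}\psi(t\kappa(\cdot))\quad(t\in\mathbb F_{16}).$$

We have $\sum_k\mathbf 1_{G_k}=\mathbf 1_{\{\kappa=0\}}+(\nu/16)e_0$ and $\mathbf 1_{\{\kappa=0\}}=(\nu/16)\sum_t\phi_t$. Therefore

$$\sum_t\phi_t+e_0=16\nu^{-1/2}\sum_kf_k. \tag{8}$$

*Step 2: From vectors to tensors.* Choose $\omega\in\mathbb F_{16}$ with $\omega^2+\omega+1=0$, and define

$$\Phi(f)=\sum_{g,d\in G}f(d)\,e_{g+d}\otimes e_{g+\omega d}\otimes e_{g+\omega^2d}.$$

The triples $(x,y,z)=(g+d,g+\omega d,g+\omega^2d)$ run once through the solutions of $x+\omega y+\omega^2z=0$. For each of the vectors $f=e_0,\phi_t,f_k$, the tensor $\Phi(f)$ is a sum of $N$ atoms whose factors form an orthonormal basis in each mode. To see this, number the modes $j=0,1,2$.

- For $e_0$, we have $\Phi(e_0)=\sum_ge_g^{\otimes3}$.
- For $\phi_t$, expanding the quadratic form gives $\kappa(d)=\kappa(x)+\omega\kappa(y)+\omega^2\kappa(z)$. Expand the indicator of $x+\omega y+\omega^2z=0$ in the characters $\chi$ of $G$. The factors in mode $j$ are $x\mapsto\nu^{-1}\psi(\omega^jt\kappa(x))\chi(\omega^jx)$.
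- For $f_k$, the condition $d\in G_k$ says that $x,y,z$ lie in one coset $g_0+G_k$. Expand on each coset in the characters $\chi$ of $G_k$. The factors in mode $j$ are $x\mapsto\nu^{-1/2}\chi(\omega^j(x-g_0))$, extended by zero outside the coset.

All these characters are real. We call the $N$ atoms belonging to one vector $f$ a *group*.

For $t\ne0$ and any character $\chi$ of $G$, we have $|\sum_g\psi(t\kappa(g))\chi(g)|=\nu$, since the sum over $g_2$ vanishes for all but one $g_1$. Thus factors in the same mode from different $\phi$-groups have inner product $\pm1/\nu$. Also $\langle\phi_t,\phi_{t'}\rangle=1/\nu$ for $t\ne t'$.

Given $A\subset G$, put $Z=G\setminus A$. Applying $\Phi$ to (8) gives (7). The $P_p$ are the $16N$ atoms of the $\phi$-groups and the atoms $e_g^{\otimes3}$ with $g\in A$. The $R_i$ are the $KN$ atoms of the groups belonging to $f_1,\dots,f_K$, multiplied by $16\nu^{-1/2}$.

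*Step 3: Choosing $A$.* Let $\Delta$ be the coordinate projection onto $A$. For $j=0,1,2$, define

$$\Theta^j_{f,f'}(z)=\sum_d f(d)f'(d)\,\mathbf 1_A(z+\omega^jd)\,\mathbf 1_A(z+\omega^{j+1}d).$$

Contracting $\Phi(f)$ in its last mode sends $w_i$ to $u_i\otimes v_i$, and sends $e_z$ to $\sum_df(d)e_{z+\omega d}\otimes e_{z+d}$. The pair $(z+\omega d,z+d)$ determines $(z,d)$. Consequently, if $W_f$ and $W_{f'}$ are the orthogonal last-mode factor matrices of two groups, then

$$\big[\langle\Delta u_i,\Delta u'_l\rangle\langle\Delta v_i,\Delta v'_l\rangle\big]_{i,l}=W_f^\top\operatorname{diag}(\Theta^0_{f,f'})W_{f'}. \tag{9}$$

The other two pairs of modes give the analogous formulas with $\Theta^1$ and $\Theta^2$.

Include each point of $G$ in $A$ independently with probability $1/2$. Put $\eta=\sqrt{\log N/N}$. With positive probability, all of the following hold uniformly:

$$\begin{aligned}
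\langle\Delta u,\Delta u'\rangle&=\tfrac12\langle u,u'\rangle+O(\eta)&&\text{for factors from the $\phi$-groups},\\
\langle\Delta u,\Delta u'\rangle&=\tfrac12\langle u,u'\rangle+o(1)&&\text{for factors from one $f_k$-group},\\
\Theta^j_{\phi_t,\phi_{t'}}(z)&=\tfrac14\mathbf 1_{\{t=t'\}}+O(\eta),\\
\Theta^j_{f_k,f_k}(z)&=\tfrac14+o(1).
\end{aligned}\tag{10}$$

Here $u,u'$ are factors in any one mode and may coincide.

To prove (10), use McDiarmid's inequality [15]: a function of independent variables, which changes by at most $b_l$ when variable $l$ changes, deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_l b_l^2)$. The mean of $\Theta^j_{f,f'}(z)$ is $\frac14\langle f,f'\rangle+\frac14f(0)f'(0)$. The first and third quantities in (10) depend on $N$ variables with $b_l\le2/N$. The second and fourth depend on at most $\nu$ variables with $b_l\le2/\nu$. A union bound over polynomially many quantities gives (10). Fix such a set $A$.

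*Step 4: Verifying the properties.* Every restricted $\phi$-factor has squared norm $\vartheta=|A|/N=\frac12+O(\eta)$. Hence $\|\bar P_p\|_F\in\{\vartheta^{3/2},1\}$. The normalized factor matrices have squared norm at most $16/\vartheta+1=33+o(1)$. Their coherence is $O(\eta)$, by (10) and because $\phi$-factors have entries $\pm1/\nu$.

Each entrywise product of their Gram matrices has $17\times17$ blocks. By (9), (10), and $|\Theta^j_{e_0,\phi_t}|\le1/\nu$, every block is within $O(\eta)$ in norm of the corresponding block of the identity. This gives the bound required in Assumption III. Lemma 2, with 17 groups, $\rho=2+o(1)$, $\mu_0,\mu_1=o(1)$, and $\sigma=1-o(1)$, shows that the normalized $\bar P_p$ are rigid.

Every restricted $f_k$-factor has squared norm $\frac12+o(1)$. Cosets of different subspaces $G_k$ meet in exactly one point. After normalization we may therefore take

$$\rho=2+o(1),\qquad\mu_0=o(1),\qquad\mu_1=(2+o(1))/\nu.$$

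Moreover, $|\Theta^j_{f_k,f_l}|\le1/\nu$ for $k\ne l$. By (9) and (10), the entrywise products of the Gram matrices before normalization have least eigenvalue at least

$$\frac14-\frac{K-1}{\nu}-o(1)=\frac3{16}-o(1).$$

After normalization this gives $\sigma=\frac34-o(1)$, whereas $2\rho(\mu_0+K\mu_1)=\frac12+o(1)$. Lemma 2 shows that the normalized $\bar R_i$ are rigid. Their total weight is

$$16\nu^{-1/2}KN\big(2^{-3/2}+o(1)\big)\ge N^{5/4}/3.$$

Finally, take the direct sum of $\lfloor n/N\rfloor$ copies. These occupy between $n/2$ and $n$ coordinates. Direct sums preserve rigidity and the Gram bounds, and give $8n\le r\le17n$ and $|Z|\ge n/5$. They also give $s\le Kn\le n^{3/2}$ and total weight at least $nN^{1/4}/6\ge n^{5/4}/100$. ∎

## V. Proofs of the Main Results

### A. Joining Rigid Atoms to Peaks

**Lemma 3.** *Let $\mathbb R^n=S\oplus E$ be an orthogonal splitting. Let $a_i(\varepsilon)$, $i\in\mathcal I$, be finitely many atoms whose factors depend continuously on $\varepsilon$. Suppose that at $\varepsilon=0$ they form a rigid family with factors in $S$. Let $a_i$, $i\in\mathcal P$, be linearly independent peaks of $Q_E\in E^{\otimes3}$, with factors in $E$. Then, for all sufficiently small $\varepsilon$ and any positive weights, the combined family satisfies the hypotheses of Proposition 2 for some $Q$.*

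*Proof.* For $i\in\mathcal I$, set

$$Y_i=\{(\alpha,\beta,\gamma):\beta\perp v_i(0),\ \gamma\perp w_i(0)\}.$$

This is a complement of $N_{a_i(\varepsilon)}$ for small $\varepsilon$. Let $J_\varepsilon:\bigoplus_iY_i\to\mathcal W(S)$ send $(\delta_i)$ to the orthogonal projection of $\sum_iD_{a_i(\varepsilon)}(\delta_i)$. Rigidity makes $J_0$ injective, so $J_\varepsilon$ is injective for small $\varepsilon$.

The tangent spaces indexed by $\mathcal P$ lie in $\mathcal W(E)$, which is orthogonal to $\mathcal W(S)$. Projecting a relation among all the tangent vectors onto $\mathcal W(S)$ now proves the Rigidity condition.

We seek $Q=Q_E+Q_\varepsilon$ with $Q_\varepsilon\in\mathcal W(S)$. Every such $Q$ is stationary at the atoms in $\mathcal P$. For $i\in\mathcal I$, both sides of the equivalent form of (3) vanish on $N_{a_i(\varepsilon)}$, so it suffices to impose stationarity on $Y_i$. This gives a linear system $J_\varepsilon^*Q_\varepsilon=b_\varepsilon$ with $b_\varepsilon$ continuous. As in [1], choose the solution of least energy:

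$$Q_\varepsilon=J_\varepsilon(J_\varepsilon^*J_\varepsilon)^{-1}b_\varepsilon .$$

It depends continuously on $\varepsilon$. At $\varepsilon=0$, the tensor $Q_E$ contributes nothing to the system, and projecting a solution onto $S^{\otimes3}$ preserves (3). Minimality of the energy gives $Q_0\in S^{\otimes3}$.

It remains to check (4) at an atom in $\mathcal P$. Split $\delta=\delta_E+\delta_S$. The expression (4) for $Q$ equals the expression for $Q_E$ at $\delta_E$, plus

$$\|\delta_S\|^2-2\big[Q_\varepsilon(\alpha_S,\beta_S,w)+Q_\varepsilon(\alpha_S,v,\gamma_S)+Q_\varepsilon(u,\beta_S,\gamma_S)\big].$$

The bracket vanishes when $Q_\varepsilon$ is replaced by $Q_0$, because $u,v,w\in E$. The displayed quantity is therefore at least $(1-2\|Q_\varepsilon-Q_0\|_F)\|\delta_S\|^2$. The atom remains a peak for small $\varepsilon$. ∎

### B. Proof of Theorem 1

To obtain one tensor for all widths, we use a pair of blocks for each binary digit. Put $c=10^{-16}$ and $B=\lfloor\log_2(cn^3)\rfloor$. Choose integers $d_0,\dots,d_B$ such that

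$$d_b\ge\max\Big\{7000\cdot2^{b/3},\frac{n}{4(B+1)}\Big\},\qquad\sum_bd_b=\lfloor n/2\rfloor .$$

This is possible for large $n$, since $\sum_b7000\cdot2^{b/3}\le0.17n$. For each $b$, take two coordinate blocks $(b,0)$ and $(b,1)$ of size $d_b$, with all blocks disjoint. Place in both the same identity (7) for dimension $d_b$, and denote its term counts by $r_b$ and $s_b$.

*The tensor.* We assign a tensor $X\in(\mathbb R^Z)^{\otimes3}$ to each block. In block $(b,0)$, let $X=0$. In block $(b,1)$, take the direct sum of $2^{b\bmod3}$ copies of Lemma 1 with $\ell=2^{\lfloor b/3\rfloor}$, and let $X$ be the sum of the resulting $2^b$ peaks. Both its rank and the dimension it requires are at most

$$1372\cdot2^{b/3}\le d_b/5\le|Z|.$$

In either case we may write $X=\sum_{z\in Z}x_z\otimes x'_z\otimes x''_z$ with factors in $\mathbb R^Z$, allowing zero terms.

Apply three linear maps to the three modes of (7). All three fix the coordinate vectors in $A$. They send $e_z$, for $z\in Z$, to $-\varepsilon x_z$, $\varepsilon x'_z$, and $\varepsilon x''_z$, respectively, and send any remaining coordinate vectors to zero. We obtain the exact identity

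$$\sum_pP_p(\varepsilon)=\sum_iR_i(\varepsilon)+\varepsilon^3X, \tag{11}$$

where $P_p(0)=\bar P_p$ and $R_i(0)=\bar R_i$.

Let $T$ be the sum of the left sides of (11) over all blocks, and take these terms as the planted decomposition. Then $7n\le r\le17n$. Its factor matrices are block diagonal, and $d_b=\Omega(n/\log n)$. By Proposition 3 and continuity, for sufficiently small $\varepsilon>0$:

- the weights lie in $[1/3,2]$;
- the factor matrices have norm at most $6\le1+2\sqrt{r/n}$;
- the quantities in Assumptions I and III are $O(\log n/\sqrt n)$.

This proves part 1.

*The local minimizers.* Put $m_0=\sum_b(r_b+s_b)$. For large $n$,

$$m_0\le9n+(n/2)^{3/2}\le n^{3/2}.$$

Every $m$ in the stated range thus has an expansion $m=m_0+\sum_{b=0}^Bt_b2^b$ with $t_b\in\{0,1\}$. Use the right side of (11) in block $(b,t_b)$, writing $X$ as its sum of peaks. Use the left side in block $(b,1-t_b)$. This decomposes $T$ into exactly $m$ nonzero terms.

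Let $S$ be the span of the coordinates in all the sets $A$, and let $E=S^\perp$. At $\varepsilon=0$, the selected terms $P_p(\varepsilon)$ and $R_i(\varepsilon)$ have factors in $S$. After normalization they form a rigid family, by Proposition 3 and the orthogonality of the blocks. The remaining atoms have factors in $E$ and are linearly independent peaks of a direct sum of tensors from Lemma 1.

Lemma 3 and Proposition 2 show that the balanced point is a strict local minimizer satisfying the second-order sufficient conditions, for all sufficiently small $\varepsilon>0$. There are finitely many widths, so one $\varepsilon$ works for all of them.

Finally, $d_B\ge n/40$. For small $\varepsilon$, the terms $R_i(\varepsilon)$ in block $(B,t_B)$ alone have total weight at least $d_B^{5/4}/200=\Omega(n^{5/4})$. The planted weights sum to at most $34n$. This proves part 2. ∎

### C. Proof of Proposition 1

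First balance the given point. A triple whose tensor product is zero can be shrunk to zero. For any other triple, move the logarithms of its three norms linearly to their average. This preserves the tensor product. The objective is convex along this path and minimal at its end, so it does not increase.

Now form a finite list of atoms consisting of the current ones and those of a decomposition attaining $\|T\|_*$. Consider the linear program that minimizes $\sum_j\lambda_j$ over

$$\Big\{\lambda\ge0:\sum\nolimits_j\lambda_ja_j=T\Big\}.$$

Its optimal value is $\|T\|_*$. From the current weights, we can move to a vertex without enlarging the support or increasing the objective. From there, a nonincreasing path along edges reaches an optimal vertex.

There are $n^3$ equality constraints, so each edge uses at most $n^3+1\le m$ atoms. The path therefore lifts to balanced points of (2), with each entering atom assigned to a column that is currently zero. ∎

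### D. Proof of Corollary 1

Let $\theta$ be the minimizer from Theorem 1. Choose a closed ball $\mathcal B$ centered at $\theta$ on which $F\ge F(\theta)/2$ and in which $\theta$ is the unique feasible minimizer.

There is a $\zeta>0$ such that, for all small $\tau$, the objective (5) with $T'=T$ is at least $F(\theta)+\zeta$ on $\partial\mathcal B$. Otherwise, compactness would give a feasible boundary point with value at most $F(\theta)$.

Fix such a $\tau$. For $T'$ close enough to $T$, the value of (5) at $\theta$ remains below its minimum on $\partial\mathcal B$. Its minimum over $\mathcal B$ is therefore attained in the interior, and no nonincreasing path from that point can leave $\mathcal B$. All values in $\mathcal B$ are $\Omega(n^{5/4})$, while the planted point has value at most $34n+1$ for $T'$ close enough to $T$. ∎

## VI. Conclusions

The largest width at which the nonlinear formulation of the tensor nuclear norm can have a spurious strict local minimum is $\Theta(n^3)$. This holds even for tensors with $O(n)$ comparably weighted terms that satisfy all three recovery assumptions of [1]. Those assumptions therefore cannot guarantee the absence of such minima at any width between $n^{3/2}$ and $cn^3$.

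The example is highly structured, and the terms supplied by Lemma 1 have small weights. We have not estimated the basins of the minima or treated widths below $n^{3/2}$. The success of ADMM with random factors and random initialization, observed in [1], is consistent with our result and is not explained by it.

## References

[1] Q. Li, A. Prater, L. Shen, and G. Tang, "Overcomplete tensor decomposition via convex optimization," in *Proc. IEEE CAMSAP*, 2015.

[2] Q. Li, A. Prater, L. Shen, and G. Tang, "A super-resolution framework for tensor decomposition," arXiv:1602.08614.

[3] B. Kivva and A. Potechin, "Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS," arXiv:2011.09416.

[4] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Mathematical Programming*, vol. 95, 2003.

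[5] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Communications on Pure and Applied Mathematics*, vol. 73, 2020.

[6] I. Waldspurger and A. Waters, "Rank optimality for the Burer–Monteiro factorization," *SIAM Journal on Optimization*, vol. 30, 2020.

[7] B. D. Haeffele and R. Vidal, "Global optimality in tensor factorization, deep learning, and beyond," arXiv:1506.07540.

[8] L. Venturi, A. S. Bandeira, and J. Bruna, "Spurious valleys in one-hidden-layer neural network optimization landscapes," *Journal of Machine Learning Research*, vol. 20, 2019.

[9] X. Wang, C. Wu, J. D. Lee, T. Ma, and R. Ge, "Beyond lazy training for over-parameterized tensor decomposition," arXiv:2010.11356.

[10] P. Breiding and N. Vannieuwenhoven, "The condition number of join decompositions," *SIAM Journal on Matrix Analysis and Applications*, vol. 39, 2018.

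[11] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Foundations of Computational Mathematics*, vol. 15, 2015.

[12] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

[13] W. M. Kantor, "Spreads, translation planes and Kerdock sets. I," *SIAM Journal on Algebraic and Discrete Methods*, vol. 3, 1982.

[14] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proceedings of the London Mathematical Society*, vol. 75, 1997.

[15] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.
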